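# Instance-wise comparison of inertial extragradient algorithms for monotone and strongly pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial subgradient extragradient and forward-backward-forward algorithms obey worst-case bounds of the same order for Lipschitz continuous, strongly pseudo-monotone variational inequalities. We ask whether they are also comparable on each individual problem. We use a common constant stepsize, the standard range of inertial parameters and equal initial points, and count the iterations needed to halve the error from every start. If the mapping is also monotone on the feasible set, neither the choice of algorithm nor the inertia changes this number by more than a constant factor. Without monotonicity the gap can be exponential. For any two distinct methods of the family and any large condition number $\kappa$, there is a problem in $\mathbb R^{11}$ on which the first needs order $\kappa$ iterations and the second order $\log\kappa$. Both orders are extremal. For unconstrained problems in $\mathbb R^3$, any positive inertia in the range can raise the count from $O(\sqrt\kappa)$ to order $\kappa$.

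**Keywords:** Subgradient extragradient method; forward-backward-forward method; inertia; strongly pseudo-monotone mapping; instance-wise complexity

**AMS class:** 65K15; 47H05; 47J25; 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:H\to H$. We study the problem

$$\mathrm{VI}(C,F):\quad\text{find }p\in C\text{ such that }\langle Fp,y-p\rangle\ge0\quad\forall y\in C.$$

We assume that $F$ is $L$-Lipschitz continuous on $H$ and $\delta$-strongly pseudo-monotone on $C$, with $\kappa:=L/\delta\ge1$.

The subgradient extragradient method [2] and the forward-backward-forward method [3] solve this problem with one projection onto $C$ per iteration. Thong and Vuong [1] proved that their inertial versions, iSEG and iFBF, converge R-linearly, with bounds of the same order. In their experiments the two algorithms perform alike, and a small inertia helps both. This suggests a question that worst-case bounds cannot settle:

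*On a given problem, how much can the choice between iSEG and iFBF, or the choice of inertia, matter?*

The hybrid proximal extragradient framework [4] and the inertial analyses [5, 6, 7, 8] give upper bounds over classes of problems. Two methods can be compared on one problem through error bounds, which are necessary and sufficient for one-step contraction of averaged iterations [9]. That route loses a square: a factor $1-1/N$ for one method yields only $1-c/N^2$ for the other. Direct comparisons of trajectories are known for proximal schemes and semigroups [10, 11] and for anchored methods [12]. To our knowledge, neither a constant-factor comparison nor a separation is known for the algorithms of [1].

Let $N(A)$ be the number of iterations that a method $A$ needs to halve the error from every start $x_0=x_1$. All methods use the same constant stepsize, and their inertial parameters lie in the range (3.1). We prove the following.

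1. If $F$ is monotone on $C$, then $N(A)\le KN(B)$ for any two methods, with $K$ independent of the problem. In general, $N(A)\le K\,200^{N(B)}$ (Theorem 3.1).
2. The exponential cannot be avoided. Given two disjoint compact sets of methods, one problem in $\mathbb R^{11}$ gives $N\ge\kappa/K$ on the first set and $N\le K\log\kappa$ on the second. The first methods have rate no better than $1-K/\kappa$ from almost every start. The second have a rate independent of $\kappa$ from every start (Theorem 3.2).
3. For $C=H=\mathbb R^3$, any positive inertia can raise $N$ from $O(\sqrt\kappa)$ to order $\kappa$ (Theorem 4.1).

Thus monotonicity, which the upper bounds of [1] do not need, cannot be dropped when the algorithms are compared with each other.

Section 2 collects basic facts. Section 3 contains the comparison theorem and the exponential separation. Section 4 gives the unconstrained example.

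## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$ and $N_C$ for the normal cone.

**Fact 2.1.** *$P_C$ is nonexpansive, $x-P_Cx\in N_C(P_Cx)$, and $N_C$ is monotone.*

**Definition 2.1.** *$F$ is monotone on $C$ if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is $\delta$-strongly pseudo-monotone on $C$ if*
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\delta\|y-x\|^2\qquad\forall x,y\in C.$$

Under our assumptions $\mathrm{VI}(C,F)$ has exactly one solution $p$ [13]. The next fact follows directly from the definition.

**Fact 2.2.** *If $M$ is $m$-strongly monotone and $\beta$ is a scalar function with $\beta\ge v>0$, then $x\mapsto\beta(x)Mx$ is $mv$-strongly pseudo-monotone.*

## 3 Instance-wise Comparison Analysis

Fix $\mu\in(0,1)$, put $\xi=\frac{1-\mu}{1+\mu}$, and fix $\bar\alpha\in(0,1/3)$ with

$$\bar\alpha(1+\bar\alpha)<\xi(1-\bar\alpha)^2.\tag{3.1}$$

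This is the convergence condition of [6, 7] without relaxation. It covers every inertial parameter admitted in [1].

Let $0<\tau\le\mu/L$ and $\alpha\in[0,\bar\alpha]$. Given $x_0,x_1\in H$, both algorithms compute
$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau Fw_n).$$

**Algorithm 1 (iSEG).** $x_{n+1}=P_{T_n}(w_n-\tau Fy_n)$, where $T_n=\{x:\langle w_n-\tau Fw_n-y_n,x-y_n\rangle\le0\}$.

**Algorithm 2 (iFBF).** $x_{n+1}=y_n-\tau(Fy_n-Fw_n)$.

Apart from the stopping test, these are the algorithms of [1] with $\tau_1=\tau$, because the adaptive rule there never changes a stepsize $\tau\le\mu/L$.

A *method* is a pair $A=(j,\alpha)\in\mathcal M:=\{0,1\}\times[0,\bar\alpha]$, where $j=0$ means iSEG and $j=1$ means iFBF. A run is *from rest* if $x_0=x_1$.

**Definition 3.1.** *The halving time $N(A)$ is the least $N\ge1$ such that every run of $A$ from rest satisfies $\|x_n-p\|\le\frac12\|x_1-p\|$ for all $n\ge N$.*

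### 3.1 Upper bounds on the gap

In this subsection $K,c>0$ depend only on $\mu$ and $\bar\alpha$, and may change from line to line. Put
$$\lambda=\frac1{1-\alpha},\quad d_n=x_n-x_{n-1},\quad g_n=w_n-x_{n+1},\quad\zeta_n=x_n+\alpha\lambda d_n,\quad a_n^2=\|d_n\|^2+\|d_{n+1}\|^2.$$
Then $g_n=\alpha d_n-d_{n+1}$ and $\zeta_{n+1}=\zeta_n-\lambda g_n$. The next two lemmas adapt standard arguments [4, 5, 6].

**Lemma 3.1.** *Every run satisfies*
$$g_n\in\tau Fy_n+N_C(y_n),\qquad\|x_{n+1}-y_n\|\le\mu\|w_n-y_n\|.\tag{3.2}$$
*Moreover, $\|g_n\|$, $\|w_n-y_n\|$, $\|\zeta_n-y_n\|$ and $\|\zeta_{n+1}-y_n\|$ are at most $Ka_n$.*

**Proof:** Let $\nu=w_n-\tau Fw_n-y_n\in N_C(y_n)$. For iFBF, $g_n=\tau Fy_n+\nu$, and the inequality is immediate. For iSEG, $g_n=\tau Fy_n+t\nu$ with $t\ge0$, and the inequality follows from $y_n=P_{T_n}(w_n-\tau Fw_n)$ and nonexpansiveness. The last assertion follows from $g_n=\alpha d_n-d_{n+1}$ and
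$$(1-\mu)\|w_n-y_n\|\le\|g_n\|\le(1+\mu)\|w_n-y_n\|.\qquad\square$$

**Lemma 3.2.** *There is $k\in[c,1]$, depending only on $\mu$ and $\alpha$, such that $V_n=\|\zeta_n-p\|^2+k\|d_n\|^2$ satisfies*
$$V_{n+1}\le V_n-ca_n^2-2\lambda\langle g_n,y_n-p\rangle,\qquad\langle g_n,y_n-p\rangle\ge\tau\delta\|y_n-p\|^2,\tag{3.3}$$
$$c\|x_n-p\|^2\le V_n\le K(\|y_n-p\|^2+a_n^2).\tag{3.4}$$

**Proof:** By (3.2),
$$\begin{aligned}\|w_n-p\|^2-\|x_{n+1}-p\|^2&=\|w_n-y_n\|^2-\|x_{n+1}-y_n\|^2+2\langle g_n,y_n-p\rangle\\&\ge\xi\|g_n\|^2+2\langle g_n,y_n-p\rangle.\end{aligned}$$
Multiply by $\lambda$ and use
$$\begin{aligned}\|w_n-p\|^2&=(1+\alpha)\|x_n-p\|^2-\alpha\|x_{n-1}-p\|^2+\alpha(1+\alpha)\|d_n\|^2,\\
\|\zeta_n-p\|^2&=\lambda\|x_n-p\|^2-\alpha\lambda\|x_{n-1}-p\|^2+\alpha\lambda^2\|d_n\|^2,\\
\lambda\|g_n\|^2&\ge\|d_{n+1}\|^2-\alpha\|d_n\|^2.\end{aligned}$$
The result is
$$\|\zeta_{n+1}-p\|^2+(\xi-\alpha\lambda^2)\|d_{n+1}\|^2\le\|\zeta_n-p\|^2+\alpha(\xi-\alpha^2\lambda^2)\|d_n\|^2-2\lambda\langle g_n,y_n-p\rangle.$$
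By (3.1), both coefficients are nonnegative, and their difference is $(1-\alpha)(\xi-\alpha(1+\alpha)\lambda^2)\ge c$. Take $k$ to be their mean. The second inequality in (3.3) follows from (3.2) and strong pseudo-monotonicity. Finally, (3.4) follows from $k\ge c$ and Lemma 3.1. $\square$

**Theorem 3.1.** *Let $\tau\le\mu/L$ and $A,B\in\mathcal M$.*

*(i) If $F$ is monotone on $C$, then every run of $A$ satisfies*
$$\|x_n-p\|\le Ke^{-cn/N(B)}\big(\|x_0-p\|+\|x_1-p\|\big).$$
*In particular, $N(A)\le KN(B)$.*

*(ii) Without monotonicity, $N(A)\le K\min\{1/(\tau\delta),\,200^{N(B)}\}$.*

**Proof:** (i) We show that a run of $A$ either loses a fixed fraction of $V_1$ or stays close to a run of $B$. Take any run of $A$. Start $B$ from rest at $\zeta_1$, and mark its quantities by primes. Let $N=N(B)$, which is finite by (ii). Since $\zeta'_{N+1}=\lambda'(x'_{N+1}-\alpha'x'_N)$,
$$\|\zeta'_{N+1}-p\|\le\theta\sqrt{V_1},\qquad\theta:=\frac{1+\bar\alpha}{2(1-\bar\alpha)}<1.$$

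On $[(n-1)\lambda,n\lambda)$, let $\zeta(t)$ move affinely from $\zeta_n$ to $\zeta_{n+1}$, and let $g,y,a$ equal $g_n,y_n,a_n$. Then $\dot\zeta=-g$ almost everywhere. Define the primed functions in the same way, using $\lambda'$. Put $T=N\lambda'$ and $m=\lceil T/\lambda\rceil\le2N$.

Monotonicity and (3.2) give $\langle g-g',y-y'\rangle\ge0$. Hence, by Lemma 3.1,
$$\begin{aligned}\tfrac12\|\zeta(T)-\zeta'(T)\|^2&\le-\int_0^T\langle g-g',(\zeta-y)-(\zeta'-y')\rangle\,dt\\&\le K\int_0^T(a^2+aa')\,dt-\int_0^T\langle g',\zeta'-y'\rangle\,dt.\end{aligned}$$
By (3.3) and $d_1'=0$,
$$2\int_0^T\langle g',\zeta'-y'\rangle\,dt=\|\zeta_1'-p\|^2-\|\zeta'_{N+1}-p\|^2-2\lambda'\sum_{n=1}^N\langle g_n',y_n'-p\rangle\ge c\int_0^Ta'^2\,dt.$$
Young's inequality now eliminates $a'$:
$$\|\zeta(T)-\zeta'_{N+1}\|^2\le K\sum_{n=1}^ma_n^2\le K(V_1-V_{m+1}).$$
Therefore
$$\sqrt{V_{m+1}}\le\|\zeta(T)-p\|+Ka_m\le\theta\sqrt{V_1}+K\sqrt{V_1-V_{m+1}}.$$
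Since $\sqrt{V_1}\le\sqrt{V_{m+1}}+\sqrt{V_1-V_{m+1}}$, we obtain $V_{2N+1}\le V_{m+1}\le(1-c)V_1$. Apply this to successive tails of the run and use (3.4).

(ii) Lemma 3.2 gives $V_{n+1}\le(1-c\tau\delta)V_n$, which proves the first bound.

For the second, the function $\operatorname{res}(x)=\|x-P_C(x-\tau Fx)\|$ is $3$-Lipschitz. Run $B$ from rest at $x$, and let $D_n=\sum_{i\le n}\|d_i\|$. Then
$$\|g_n\|\le2\operatorname{res}(w_n)\le2\operatorname{res}(x)+12D_n,\qquad D_{n+1}\le14D_n+2\operatorname{res}(x).$$
With $N=N(B)$, it follows that $\frac12\|x-p\|\le D_N\le14^N\operatorname{res}(x)$ for every $x\in H$. Apply this at the points $w_n$ of a run of $A$. Lemma 3.1 and (3.4) give $V_n\le K\,200^Na_n^2$, so $V_{n+1}\le(1-c\,200^{-N})V_n$. $\square$

**Remark 3.1.** The comparison in (i) is in the spirit of Kobayashi's estimate [10]. What matters here is that the distance between the runs is bounded by the dissipation of $A$ alone. Only (3.2) was used, so either method may also be the proximal point method.

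### 3.2 An exponential gap

Fix disjoint nonempty compact sets $\mathcal A,\mathcal B\subset\mathcal M$. The construction has two parameters, a small stepsize $\tau$ and a number $v\in(0,1]$. Put $\varepsilon=\tau^7$.

Constants in $O(\cdot)$ are absolute. We take $\tau$ sufficiently small in terms of $\mu,\mathcal A,\mathcal B$. The constants $K,c>0$ and $q\in(0,1)$ may now also depend on $\mathcal A,\mathcal B,\tau$, but never on $v$ or on the starting point.

On $C$, the mapping will have a weakly attracting valley along which progress is slow. Each method leaves $C$ in its own characteristic way. We use the values of $F$ outside $C$ to make exactly the methods in $\mathcal B$, and none in $\mathcal A$, oscillate across the valley. The oscillation pushes them out of it. A similar drift caused by oscillation is known for gradient descent [14].

**The mapping on $C$.** Regard $X=\mathbb C^2\times\mathbb R\times\mathbb R$ and $Y=\mathbb R\times\mathbb C^2$ as real Euclidean spaces. Let
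$$H=X\times Y\cong\mathbb R^{11},\qquad C=X\times\{0\}.$$
For $x=(r,b,z)\in X$, define the following functions of $x$:
$$u=(r,b,0),\quad\rho=\|u\|,\quad f=\rho-b,\quad h=\rho+v\|x\|,\quad\beta=\frac h{\|x\|}\in[v,2],\quad\ell=\tau\beta|z|,$$
with $\beta(0)=v$. With $\mathbf b=(0,1,0)$, set
$$Gx=\tfrac14\big(u-(1-\varepsilon)\rho\,\mathbf b\big)+\beta x=\Big((\tfrac14+\beta)r,\ \ (\tfrac\varepsilon4+\beta)b-\tfrac{1-\varepsilon}4f,\ \ \beta z\Big).\tag{3.5}$$
The maps $h$, $G$ and $\ell$ are Lipschitz with constants $2$, $4$ and $4\tau$. Since $\langle Gx,x\rangle\ge\beta\|x\|^2$ and $f\cdot(\rho+b)=\|r\|^2$, we have
$$h\le\|Gx\|\le2h,\qquad2\rho f\ge\|r\|^2.\tag{3.6}$$

**Lemma 3.3.** *$G$ is $(v/2)$-strongly pseudo-monotone on $X$.*

**Proof:** Write $R=\|x\|$ and $G=\beta M$. For $\rho>0$,
$$Mx=x+\tfrac14\Lambda\mathbf m,\qquad\Lambda=\frac{\rho R}{\rho+vR},\qquad\mathbf n=\frac u\rho,\qquad\mathbf m=\mathbf n-(1-\varepsilon)\mathbf b.$$
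The partial derivatives of $\Lambda(\rho,R)$ satisfy $0\le\Lambda_\rho\le\Lambda/\rho$ and $0\le\Lambda_R\le1$.

Let $k\in X$ have $u$-component $t\mathbf n+k_\perp$, with $k_\perp\perp\mathbf n$. Then
$$\langle D(\Lambda\mathbf m)k,k\rangle=\frac\Lambda\rho\|k_\perp\|^2+\Lambda_\rho\,t\langle\mathbf m,k\rangle+\Lambda_R\frac{\langle x,k\rangle}R\langle\mathbf m,k\rangle.$$
Since $\|\mathbf m\|^2\le2\langle\mathbf m,\mathbf n\rangle$,
$$t\langle\mathbf m,k\rangle\ge\tfrac12t^2\|\mathbf m\|^2-|t|\,\|\mathbf m\|\,\|k_\perp\|\ge-\tfrac12\|k_\perp\|^2.$$
So the first two terms have a nonnegative sum. The third is at least $-2\|k\|^2$. Thus $\langle DM(x)k,k\rangle\ge\frac12\|k\|^2$ off the $z$-axis.

Integrating along segments that miss this axis and using the continuity of $M$ shows that $M$ is $\frac12$-strongly monotone. Fact 2.2 completes the proof. $\square$

**The mapping outside $C$.** For $k\in\mathbb Z$, let $\varphi_k$ be the piecewise affine hat function with support $[2^{k-1},2^{k+1}]$ and peak $\varphi_k(2^k)=2^k$. Then $\sum_k\varphi_k(\ell)=\ell$ for $\ell\ge0$. Let $\mathbf e_k\in\mathbb C^2$ be $(1,0)$ for even $k$ and $(0,1)$ for odd $k$. For a complex function $m=m(t)$ on $[\frac12,2]$, define
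$$W[m](z,\ell)=\sum_{k:\ \varphi_k(\ell)>0}m(\ell/2^k)\,\varphi_k(\ell)\,e^{iz/2^k}\mathbf e_k,\qquad W=W[1].$$
There are at most two terms, and they are orthogonal. Hence $W$ is $O(1)$-Lipschitz, $\|W\|\le\ell$, and
$$\|W[m](z,\ell)\|\ge\frac\ell{\sqrt2}\min|m|,\qquad W[e^{iat}](z,\ell)=W(z+a\ell,\ell)\quad(a\in\mathbb R).\tag{3.7}$$

The *signature* of $A=(j,\alpha)$ is the map $S_A:X\to Y$ given by
$$S_A(x)=\tau\big(j\ell,\ W[m_\alpha](|z|,\ell)\big),\qquad m_\alpha(t)=(1-e^{-it})\big((1+\alpha)e^{i\lambda t}-\alpha e^{2i\lambda t}\big).$$
By (3.7), $W[m_\alpha]$ is a combination of four shifts of $W$, so $S_A$ is $O(1)$-Lipschitz. Moreover,
$$|m_\alpha(t)|^2=4\sin^2(t/2)\,\big(1+2\alpha(1+\alpha)(1-\cos\lambda t)\big).$$
This is positive and strictly increasing in $\alpha$, because $\frac12\le\lambda t\le3<\pi$. By compactness and (3.7), there is $c_0\in(0,1]$, depending only on $\mathcal A$ and $\mathcal B$, such that
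$$\|S_B(x)\|\ge3c_0\tau\ell,\qquad\|S_A(x)-S_B(x)\|\ge3c_0\tau\ell\qquad(A\in\mathcal A,\ B\in\mathcal B).\tag{3.8}$$

For $(x,s)\in H$, put
$$\chi(x,s)=\min\Big\{\tau\ell,\ \max\big\{0,\ 2\tau\ell-c_0^{-1}\min_{B\in\mathcal B}\|s-S_B(x)\|\big\}\Big\},\qquad E(x,s)=\frac{\chi(x,s)}\ell\,W(|z|,\ell),$$
with $E=0$ when $\ell=0$. Finally, define
$$F(x,s)=\big(Gx+(E(x,s),0,0),\ \Phi x\big),\qquad\Phi x=\big(|z|,\ W(|z|,\ell)\big).$$
By (3.8),
$$E(x,s)=\begin{cases}\tau W(|z|,\ell)&\text{if }\|s-S_B(x)\|\le c_0\tau\ell\text{ for some }B\in\mathcal B,\\0&\text{if }s=0,\text{ or }\|s-S_A(x)\|\le c_0\tau\ell\text{ for some }A\in\mathcal A.\end{cases}\tag{3.9}$$

**Lemma 3.4.** *$F$ is $O(1/c_0)$-Lipschitz on $H$ and $(v/2)$-strongly pseudo-monotone on $C$, and $p=0$.*

**Proof:** The function $\chi$ is $O(1/c_0)$-Lipschitz. Since $0\le\chi\le\ell$ and $\|W\|\le\ell$, the values at two points satisfy
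$$\|E-E'\|\le|\chi-\chi'|+\|W-W'\|+|\ell-\ell'|.$$
This gives the Lipschitz bound. On $C$, the $X$-component of $F$ is $G$, so Lemma 3.3 applies. Finally, $F(0)=0$. $\square$

**The iterates.** For the rest of this subsection, write the iterates, the extrapolated points and the projected points as $(x_n,s_n)$, $(w_n,\sigma_n)$ and $(y_n,0)$. The symbols $d_n,\zeta_n$ denote $X$-components, while $V_n,a_n$ still refer to the full iterates. Put
$$z_n=z(x_n),\quad h_n=h(w_n),\quad\beta_n=\beta(w_n),\quad\ell_n=\ell(w_n),\quad W_n=W(|z(w_n)|,\ell_n),\quad E_n=E(w_n,\sigma_n).$$
Both algorithms give
$$y_n=w_n-\tau Gw_n-\tau(E_n,0,0),\qquad x_{n+1}=w_n-\tau Gy_n.\tag{3.10}$$

Let $\Delta_n=\tau(\Phi w_n-\Phi y_n)$ and $\nu_n=\sigma_n-\tau\Phi w_n$. For iFBF, $s_{n+1}=\Delta_n$. For iSEG, $s_{n+1}$ is the projection of $\nu_n+\Delta_n$ onto $\{s:\langle\nu_n,s\rangle\le0\}$. In both cases $\|s_{n+1}\|\le\|\Delta_n\|$.

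The problem is invariant under $z\mapsto-z$, so we may assume $z_1\ge0$.

**Lemma 3.5.** *Consider a run from rest of any $A\in\mathcal M$, with $x_1\ne0$.*

*(a) We have $h_n>0$, and $x_n,x_{n+1},y_n,\zeta_n,\zeta_{n+1},w_{n+1}$ lie within $O(\tau h_n)$ of $w_n$. Consequently, at these points $h=(1+O(\tau))h_n$, $\beta=(1+O(\tau))\beta_n$, and the norm is $(1+O(\tau\beta_n))\|w_n\|$.*

*(b) If $z_1>0$, then $z_n>0$ for all $n$, and*
$$1\le\frac{z_{n-1}}{z_n}\le1+2\tau\beta_n,\qquad\ell_{n+1}=(1+O(\tau))\ell_n,\qquad z(w_n)-z(w_{n+1})=\big(\lambda+O(\tau+3^{-n})\big)\ell_n.$$

*(c) If $z_1>0$ and $n\ge n_0:=\lceil\log_3(1/\tau)\rceil+5$, then $E_n=0$ when $A\in\mathcal A$, and $E_n=\tau W_n$ when $A\in\mathcal B$.*

**Proof:** (a) Since $\|E_n\|\le\tau^2h_n$, (3.6) gives $\|y_n-w_n\|\le3\tau h_n$ and then $\|Gy_n\|\le3h_n$. Suppose that $\|d_n\|\le6\tau h_n$, which holds for $n=1$. Then both
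$$d_{n+1}=\alpha d_n-\tau Gy_n\qquad\text{and}\qquad w_{n+1}-w_n=\alpha d_{n+1}-\tau Gy_n$$
have norm at most $5\tau h_n$. Thus $h_{n+1}\ge(1-10\tau)h_n$ and $\|d_{n+1}\|\le6\tau h_{n+1}$. Induction proves (a).

(b) Let $\gamma_n=z_{n-1}-z_n$. Suppose that $z(w_n)>0$ and $0\le\gamma_n\le2\ell_n$, which holds for $n=1$. We have $z(y_n)=z(w_n)-\ell_n$ and $\ell_n\le2\tau z(w_n)$, so $\ell(y_n)=(1+O(\tau))\ell_n$. Also,
$$\gamma_{n+1}=\alpha\gamma_n+\ell(y_n),\qquad z(w_n)-z(w_{n+1})=\alpha\gamma_{n+1}+\ell(y_n).$$
Hence $z(w_{n+1})=(1+O(\tau))z(w_n)$, $\ell_{n+1}=(1+O(\tau))\ell_n$, and
$$\gamma_{n+1}/\ell_{n+1}=\alpha\gamma_n/\ell_n+1+O(\tau)\le2.$$
This closes the induction and gives $\gamma_n/\ell_n=\lambda+O(\tau+3^{-n})$. Now use $1+\alpha\lambda=\lambda$ and $z_n\ge z(w_n)$.

(c) By the preceding estimates and (3.7),
$$\Delta_n=\tau\big(\ell_n,\ W[1-e^{-it}](z(w_n),\ell_n)\big)+O(\tau^2\ell_n).$$
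For $n\ge3$ it follows that $\sigma_n=O(\tau\ell_n)$. Therefore
$$\nu_n=-\tau z(w_n)\big((1,0)+O(\tau)\big),\qquad\|\Delta_n\|<\|\nu_n\|.$$
So for iSEG, $s_{n+1}$ is the orthogonal projection of $\Delta_n$ onto $\nu_n^\perp$. For both algorithms and $n\ge3$ we obtain
$$s_{n+1}=\tau\big(j\ell_n,\ W[1-e^{-it}](z(w_n),\ell_n)\big)+O(\tau^2\ell_n).$$
For $n\ge n_0$ and $k=1,2$, part (b) gives $z(w_{n-k})=z(w_n)+k\lambda\ell_n+O(\tau\ell_n)$. Hence
$$\sigma_n=(1+\alpha)s_n-\alpha s_{n-1}=S_A(w_n)+O(\tau^2\ell_n).$$
For small $\tau$ the error is at most $c_0\tau\ell_n$, and (3.9) applies. $\square$

**Lemma 3.6.** *Every run from rest of a method in $\mathcal B$, with $x_1\neq0$, satisfies*
$$\sum_{n=1}^N\beta_n^2\ge cN-K\log(3/v)\qquad\forall N\ge1.$$

**Proof:** If $z_1=0$, then $z_n=0$ and $\beta_n\ge1$ throughout. So let $z_1>0$, and put $f_n=f(y_n)/h_n$. Note that $0\le f_n=O(1)$.

*Step 1: oscillation.* We claim that, for an absolute constant $c_1>0$,
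$$f_{n-1}+f_n+f_{n+1}\ge c_1\tau^6\qquad\text{if }n>n_0\text{ and }\beta_n\le\varepsilon.\tag{3.11}$$
Let $r^*=\max_{|k-n|\le1}\|r(y_k)\|$. For these $k$, (3.10) and Lemma 3.5(c) give
$$r(y_k)=\big(1-\tau(\tfrac14+\beta_k)\big)r(w_k)-\tau^2W_k,\qquad\text{so}\qquad r(w_k)=\tau^2W_k+O(r^*+\tau^3\ell_n).$$
Insert this into the $r$-component of the identity
$$w_{n+1}-(1+\alpha)w_n+\alpha w_{n-1}=-\tau\big((1+\alpha)Gy_n-\alpha Gy_{n-1}\big).$$
We get
$$\tau^2\|W_{n+1}-(1+\alpha)W_n+\alpha W_{n-1}\|=O(r^*+\tau^3\ell_n).$$
By Lemma 3.5(b), the vector inside the norm is $W[m](z(w_n),\ell_n)+O(\tau\ell_n)$, where
$$m(t)=(e^{-i\lambda t}-1)(1-\alpha e^{i\lambda t}),\qquad|m(t)|\ge\tfrac43\sin\tfrac14.$$
Thus (3.7) yields $\tau^2\ell_n=O(r^*)$. If $\beta_n\le\varepsilon$, then $z(w_n)\ge\|w_n\|/2$, so $\ell_n\ge\tau h_n/2$ and $\tau^3h_n=O(r^*)$. Now (3.6) proves (3.11).

*Step 2: drift.* Put
$$b_n=b(\zeta_n),\qquad Q_n=\sqrt{b_n^2+v^2\|\zeta_n\|^2}\le2h_n,\qquad\Psi_n=\operatorname{arsinh}\frac{b_n}{v\|\zeta_n\|}.$$
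By Lemma 3.5(a), $|b(y_n)|\le Q_n+O(\tau h_n)$. The identity $h=f+b+v\|x\|$ at $y_n$ then gives $h_n=O(f(y_n)+Q_n)$. Therefore $|b(y_n)|=O(Q_n+\tau f(y_n))$.

Since $\zeta_{n+1}=\zeta_n-\lambda\tau Gy_n$, (3.5) implies
$$b_{n+1}-b_n\ge\frac\tau8f(y_n)-K_1\tau(\varepsilon+\beta_n)Q_n\ge t_nQ_n,\qquad t_n:=\frac\tau{16}f_n-K_1\tau(\varepsilon+\beta_n),$$
where $K_1$ is absolute and $|t_n|\le\frac12$.

The function $\operatorname{arsinh}(b/(vR))$ increases in $b$, with derivative $(b^2+v^2R^2)^{-1/2}$. For $R=\|\zeta_n\|$ and $|b-b_n|\le Q_n/2$, this derivative lies in $[1/(2Q_n),2/Q_n]$. The derivative with respect to $\log R$ has modulus at most $1$, and $\log(\|\zeta_{n+1}\|/\|\zeta_n\|)=O(\tau\beta_n)$. Hence
$$\Psi_{n+1}-\Psi_n\ge\frac\tau{32}f_n-O\big(\tau(\varepsilon+\beta_n)\big).\tag{3.12}$$

*Step 3: summation.* Let $n>n_0$. If $\beta_n\le\varepsilon$, then (3.11) and (3.12) give
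$$\Psi_{n+2}-\Psi_{n-1}\ge c_1\tau^7/32-O(\tau^8)\ge c_1\tau^7/64.$$
If $\beta_n>\varepsilon$, this difference is at least $-O(\tau)$. In both cases,
$$\Psi_{n+2}-\Psi_{n-1}\ge c-K\beta_n^2.$$
Sum over $n_0<n\le N$ and use $|\Psi_n|\le\operatorname{arsinh}(1/v)\le\log(3/v)$. $\square$

**Lemma 3.7.** *Every run from rest of a method in $\mathcal A$, with $z_1>0$, satisfies*
$$z_n\ge z_1\exp(-2\tau vn-Kh_1/z_1)\qquad\forall n\ge1.$$

**Proof:** For $\eta\in[0,1]$, let $T_n(\eta)=1-\tau(\beta(y_n)+\eta)(1-\tau(\beta_n+\eta))$. Differentiating in $\eta$ shows that
$$\tau\eta/2\le1-T_n(\eta)/T_n(0)\le2\tau\eta.$$
Since $0\le\rho-|b|\le\|r\|$, the $b$-component of $G$ equals $(\beta+\eta)b+O(\|r\|)$, where $\eta=\varepsilon/4$ for $b\ge0$ and $\eta=(2-\varepsilon)/4$ for $b<0$. For fixed $\beta$, the main term is Lipschitz in $b$.

For $n\ge n_0$ we have $E_n=0$, and so
$$z_{n+1}=T_n(0)z(w_n),\qquad r(x_{n+1})=T_n(\tfrac14)r(w_n),\qquad b(x_{n+1})=T_n(\eta_n)b(w_n)+O(\|r(w_n)\|),$$
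where $\eta_n\ge\varepsilon/4$ is determined by the sign of $b(w_n)$.

Put $P_n=r(x_n)/z_n$ and $\alpha_n=\alpha z_{n-1}/z(w_n)$. For small $\tau$ we have $0\le\alpha_n\le0.35$, and
$$P_{n+1}=(1-\theta_n)\big(P_n+\alpha_n(P_n-P_{n-1})\big),\qquad\tau\varepsilon/8\le\theta_n\le1.$$
Thus $U_n=\|P_n\|+\frac23\|P_n-P_{n-1}\|$ satisfies
$$U_{n+1}\le(1-\theta_n/3)\|P_n\|+\tfrac7{12}\|P_n-P_{n-1}\|\le(1-\tau\varepsilon/24)U_n.$$
The corresponding quantity for $b(x_n)/z_n$ satisfies the same inequality with an additional term $O(U_n)$. By Lemma 3.5, both quantities are at most $Kh_1/z_1$ for $n\le n_0$. So both decay geometrically, and for all $n$,
$$\beta_n\le v+\rho(w_n)/z(w_n)\le v+Kq^nh_1/z_1.$$
Finally, Lemma 3.5(b) gives $\log(z_1/z_n)\le2\tau\sum_{k\le n}\beta_k$. $\square$

**Theorem 3.2.** *Let $\mathcal A,\mathcal B\subset\mathcal M$ be disjoint, nonempty and compact. There are $L,K,\kappa_0>0$ and $q\in(0,1)$ with the following property. For every $\kappa\ge\kappa_0$ there is an $L$-Lipschitz mapping $F$ on $\mathbb R^{11}$ that is $(L/\kappa)$-strongly pseudo-monotone on a six-dimensional subspace $C$, with $p=0$, whose runs $\{\mathbf x_n\}$ from rest with $\tau=\mu/L$ behave as follows.*

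*(i) For every $B\in\mathcal B$ and every starting point,*
$$\|\mathbf x_n\|\le\kappa^Kq^n\|\mathbf x_1\|\qquad\forall n\ge1.$$
*Moreover, $N(B)\le K\log\kappa$.*

*(ii) For every $A\in\mathcal A$ and every starting point outside a fixed hyperplane,*
$$\liminf_{n\to\infty}\|\mathbf x_n\|^{1/n}\ge1-K/\kappa.$$
*Moreover, $N(A)\ge\kappa/K$.*

**Proof:** Fix $\tau$ so small that the lemmas hold and that $L:=\mu/\tau$ exceeds both $2$ and the Lipschitz bound in Lemma 3.4. Put $\kappa_0=2L$ and $v=2L/\kappa$, and write $\mathbf x_n=(x_n,s_n)$.

(i) If $x_1=0$, then $\mathbf x_n=0$ for $n\ge2$. Otherwise, (3.6), (3.10) and Lemma 3.5(a) give
$$a_n\ge c\|Gy_n\|\ge c\beta_n\|y_n\|.$$
By Lemma 3.2, $V_{n+1}\le(1-c\beta_n^2)V_n$. Lemma 3.6 then yields $V_{n+1}\le(3/v)^Ke^{-cn}\|\mathbf x_1\|^2$, and (3.4) gives both claims.

(ii) Lemma 3.7 gives the rate for all starting points outside $\{z=0\}$. For $x_1=(0,0,1)$ and $s_1=0$ we have $h_1=v$, so the lemma gives $\|\mathbf x_n\|\ge e^{-Kvn}$. Hence $N(A)\ge c/v$. $\square$

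**Remark 3.2.** (i) Taking $\mathcal A=\{0\}\times[0,\bar\alpha]$ and $\mathcal B=\{1\}\times[0,\bar\alpha]$ makes iFBF exponentially faster than iSEG, however the inertia is tuned in $[0,\bar\alpha]$. Exchanging the sets gives the opposite conclusion. Singletons separate any two inertial parameters in either direction, including the values $0$ and $0.05$ used with $\mu=0.5$ in [1].

(ii) Both orders are extremal. By Theorem 3.1(ii), $N(A)\le K\kappa$ always holds for $\tau=\mu/L$, and $N(A)\ge\kappa/K$ forces $N(B)\ge c\log\kappa$ for large $\kappa$.

(iii) The result is asymptotic in $\kappa$, and the constants from the proof are large. The number $L$ need not be the least Lipschitz constant of $F$, but it exceeds that constant by a factor bounded independently of $\kappa$.

## 4 An Unconstrained Example

Theorem 3.2 uses the freedom in the values of $F$ outside $C$. The constant-factor comparison also fails without this freedom. For $C=H$, both algorithms reduce to $x_{n+1}=w_n-\tau Fy_n$, and we write $N(\alpha)$ for the halving time. Like [1, Example 4.2], the mapping below is a positive function times a linear map.

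**Theorem 4.1.** *Let $\alpha\in(0,\bar\alpha]$. There are $L,K>0$ such that, for all large $\kappa$, some $L$-Lipschitz, $(L/\kappa)$-strongly pseudo-monotone mapping on $C=H=\mathbb R^3$ satisfies, with $\tau=\mu/L$,*
$$N(0)\le K\sqrt\kappa,\qquad N(\alpha)\ge\kappa/K.$$

**Proof:** Put $d=1-\alpha(1+\alpha)\lambda^2\in(0,1)$ and fix $\theta\in(d,1)$. Let $\tau$ be small in terms of $\mu$ and $\theta$, and let $0<\omega\le\tau$. For $x=(r,z)\in\mathbb C\times\mathbb R$ with $x\neq0$, define $\varrho=|r|/|z|\in[0,\infty]$ and
$$\psi(x)=\min\Big\{\frac1\omega,\ 1+\frac{|\varrho-\omega|}{\omega^2}\Big\},\qquad Mx=\big((i\omega+\omega^2)r,\ (1+\tfrac12\theta\tau)\omega^2z\big).$$
Set $Fx=\psi(x)Mx$ and $F0=0$. By Fact 2.2, $F$ is $\omega^2$-strongly pseudo-monotone.

We have $\psi\|M\|\le2$. Where $\nabla\psi\neq0$ we have $\varrho<2\omega$, so $\|\nabla\psi\|=O(\omega^{-2}/|z|)$ and $\|Mx\|=O(\omega^2|z|)$. Thus $F$ is $O(1)$-Lipschitz, and we may take $L=\mu/\tau$ and $\omega=\sqrt{L/\kappa}$.

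Write $\psi=\psi(w_n)$ and $\psi'=\psi(y_n)$. Passing from $w_n$ to $y_n$ multiplies $\varrho$ by $1+O(\tau\psi^2\omega^2)$. Since $\psi$ is constant for $\varrho\ge2\omega$, this gives $\psi'=\psi(1+O(\tau\omega\psi))$.

Passing from $w_n$ to $x_{n+1}$ multiplies each coordinate by $1-\tau\psi'm(1-\tau\psi m)$, where $m$ is the corresponding entry of $M$. These two factors satisfy
$$\begin{aligned}\log T_r&=-\tau\psi'(i\omega+\omega^2)-\tfrac12\tau^2\psi^2\omega^2+O\big(\tau^2\psi^2\omega^3(1+\tau\psi)\big),\\\log T_z&=-\tau\psi'(1+\tfrac12\theta\tau)\omega^2+O(\tau^2\psi^2\omega^4).\end{aligned}\tag{4.1}$$
Both errors are $O(\tau^3\psi^2\omega^2)$. As $\theta<1\le\psi$, for small $\tau$ we obtain
$$|T_r/T_z|\le e^{-c\omega^2\psi^2},\qquad\max\{|T_r|,|T_z|\}\le e^{-c\omega^2\psi}.\tag{4.2}$$
Fix such a $\tau$. From now on all constants may depend on $\tau,\alpha,\theta$, and $\omega$ is sufficiently small.

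*No inertia.* By (4.2), both $\varrho$ and the norm are nonincreasing. Consider the steps with $|\varrho-\omega|\le\omega/2$ and $2^k\le\psi<2^{k+1}$. Their values of $\varrho$ lie in an interval of length $2^{k+2}\omega^2$, and each such step lowers $\varrho$ by at least $c4^k\omega^3$. So there are at most $1+K2^{-k}/\omega$ of them.

Summing over $0\le k\le\log_2(1/\omega)$ gives at most $K/\omega$ steps. Every other step has $\psi\ge1/(2\omega)$ and multiplies the norm by at most $e^{-c\omega}$. Hence $N(0)\le K/\omega$.

*Inertia $\alpha$.* Start from rest at $(\omega+\omega^2,1)$. Write $x_k=(r_k,z_k)$ and
$$s_k=1+\frac{\varrho(x_k)-\omega}{\omega^2},\qquad\text{so that }s_1=2.$$
We show that $s_k\in[1,3/d]$ for all $k$. Suppose this holds for $k\le n$.

Write $r_k=e^{l_k}r_{k-1}$ and $z_k=e^{l_k'}z_{k-1}$, with $l_1=l_1'=0$. Expanding $\log(1+\alpha(1-e^{-l}))$ gives
$$l_{k+1}=\log T_r+\alpha l_k-\tfrac12\alpha(1+\alpha)l_k^2+O(|l_k|^3),$$
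and likewise for $l_k'$ with $T_z$. By (4.1) and $\alpha<1/3$, induction on $k$ shows that $l_k=O(\omega)$ and $\operatorname{Re}l_k,\ l_k'=O(\omega^2)$ for $k\le n+1$. At each stage these bounds give $\psi(w_k),\psi(y_k)=s_k+O(\omega)$, which keeps $\psi$ bounded for the next stage. They also give $s_{k+1}=s_k+O(\omega)$.

Taking imaginary parts, $\operatorname{Im}l_{k+1}=\alpha\operatorname{Im}l_k-\tau\omega s_k+O(\omega^2)$. Therefore
$$\operatorname{Im}l_k=-\lambda\tau\omega s_k+O(\omega^2+2^{-k}\omega).$$
Taking real parts, $u_k=\operatorname{Re}l_k-l_k'$ satisfies
$$u_{k+1}=\alpha u_k+\tfrac12\tau^2\omega^2s_k(\theta-ds_k)+O(\omega^3+2^{-k}\omega^2).$$
Consequently,
$$\log\frac{\varrho(x_{n+1})}{\varrho(x_n)}=u_{n+1}=\tfrac12\lambda\tau^2\omega^2\big(s_n(\theta-ds_n)+O(\omega+2^{-n})\big).$$
The function $s(\theta-ds)$ is positive near $1$ and negative near $3/d$. So there is $n_1$, independent of $\omega$, such that for $n\ge n_1$ the sequence moves inward whenever it is near an endpoint. For $n\le n_1$ we have $s_n=2+O(n_1\omega)$. Since each step has length $O(\omega)$, it follows that $s_{n+1}\in[1,3/d]$.

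Thus $l_n'=O(\omega^2)$ for all $n$. Hence $z_n\ge e^{-K\omega^2n}$, while $\|x_1\|\le1+2\omega$. This gives $N(\alpha)\ge c/\omega^2$. $\square$

**Remark 4.1.** The benefit of inertia observed in [1] therefore does not extend to all mappings of the form tested there. We do not know whether the gap can be exponential when $F$ is strongly pseudo-monotone on all of $H$.
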